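# State Regularization in Deep Learning: a Cascade of Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

To obtain an exact Newton direction, Mehouachi and Kasmi penalize the hidden states of a network and leave its weights free. Such a cost generally has no minimizer, because small states can be compensated by large weights. We ask what gradient flow does with it, and we find that every layer escapes at its own speed. The last weight matrix grows like $t^{1/4}$, the previous one like $t^{1/8}$, and so on down to the second layer. After rescaling, the network converges, and the Gram matrix of each hidden layer is proportional to the square root of the centered Gram matrix of the next pre-activations. We prove this at every depth. For linear networks the result covers all data and every trajectory that reaches a nonconstant least-squares fit. For tanh and leaky ReLU networks it covers affinely independent inputs and open sets of initializations, under conditions on the widths.

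## Key Contributions

- Exact growth rates of the weights and decay rates of the hidden states;
- Convergence of the rescaled network to a solution of explicit equations;
- A square-root law for the hidden representations, which implies neural collapse in every layer;
- The decay of the cost, with its leading constant;
- The rate at which state regularization destroys flatness.

## 1 Introduction

Regularization usually acts on the parameters of a network. It can also act on the hidden states, as is done in language modeling [2]. Mehouachi and Kasmi [1] use a state penalty with no weight penalty at all. Their closed-form Newton direction depends on this choice, and they tune the penalty to look for flat minima.

It has long been known in sparse coding that a state penalty can be evaded by enlarging the outgoing weights [3]. The usual response is to normalize those weights. We ask instead which network is selected when nothing prevents the evasion.

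The closest earlier work is of two kinds. The first concerns training runs whose weights diverge. For losses with exponential tails, the growth is at most logarithmic and the limiting direction is described by a margin problem [4, 5, 6]. Conservation laws [7, 8] then force the layers of a homogeneous network to grow at the same rate. Divergence can also occur with the square loss [9].

The second kind describes minimizers when the weights are penalized. In models of neural collapse [10] that penalize both the last weights and the last features, the square root of the label covariance appears in the last layer [11]. This reflects the factorization formula for the nuclear norm [12]. In a linear network with $n$ layers and whitened inputs, the fit of smallest weight norm gives layer $k$ the power $k/n$ of the output Gram matrix (see [13]). We know of no description of the dynamics under a state penalty alone.

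We show that, in logarithmic time, the growth of a layer acts on that layer as a weight decay. The layers then solve separate nuclear-norm problems, from the output to the input, and the exponent $k/n$ is replaced by
$$\theta_k=2^{k-n}.$$
The proofs borrow similarity variables from the study of blow-up [14], the log-determinant potential from stochastic regression [15], the margin condition of [16], and the use of surjective layers from [17].

Section 2 introduces the model. Section 3 derives the cascade from one estimate on the backpropagated errors, and Section 4 proves that estimate. Section 5 gives applications, and Section 6 lists what remains open.

## 2 Regularized Feed-Forward Network and Gradient Flow

### 2.1 The model

The $m$ patterns and their labels are the columns of $X_0\in\mathbb R^{d_0\times m}$ and $Y\in\mathbb R^{d_n\times m}$, where $n\ge2$. The forward model is
$$Z_k=W_kX_{k-1}+\beta_k\mathbf 1^T\in\mathbb R^{d_k\times m}\quad(1\le k\le n),\qquad X_k=F(Z_k)\quad(1\le k<n). \tag{1}$$
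We use the cost of [1], with an affine output layer and fixed $\lambda_k>0$:
$$J=\frac12|Z_n-Y|^2+\sum_{k=1}^{n-1}\frac{\lambda_k}{2}|X_k|^2. \tag{2}$$

Here $|\cdot|$ is the Frobenius norm. We write $\sigma_j$ for the $j$-th largest singular value, $^+$ for the pseudo-inverse, and $\lesssim$ for an inequality up to a constant. The positive constants $a$ and $c$ may change from line to line. The matrix $C=I-\mathbf 1\mathbf 1^T/m$ centers the patterns, and we assume $YC\ne0$.

The activation satisfies $F(0)=0$, has slopes in some interval $[1/\kappa,\kappa]$, and is either $C^2$ or a leaky ReLU. We set $F_0(z)=F'(0)z$ in the first case and $F_0=F$ in the second. Section 4.3 shows how tanh is covered.

### 2.2 Backpropagation and the broken balance

The adjoint states are
$$\Delta_n=Z_n-Y,\qquad R_k=W_{k+1}^T\Delta_{k+1}+\lambda_kX_k,\qquad \Delta_k=F'(Z_k)\circ R_k, \tag{3}$$
where $\circ$ is the entrywise product. Gradient flow is
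$$\dot W_k=-\Delta_kX_{k-1}^T,\qquad \dot\beta_k=-\Delta_k\mathbf 1. \tag{4}$$
With $h=\sum_k(|\dot W_k|^2+|\dot\beta_k|^2)$, we have
$$\int_{t_0}^t h\le J(t_0)-J(t). \tag{5}$$
Thus the parameters move by at most $\sqrt{tJ(0)}$ in time $t$, and the flow is global.

For a leaky ReLU, a trajectory means any locally uniform limit of trajectories of mollified activations, shifted to vanish at zero. Such limits exist by (5) and the Arzelà–Ascoli theorem. We take $\Delta_k,R_k$ to be weak limits in $L^2_{\rm loc}$. All of (3)–(5) passes to the limit, except possibly the last relation in (3). We use that relation only to bound the $L^2$ norms of the adjoint states from above, and such bounds survive weak limits.

Let
$$A_k(t)=2\lambda_k\int_0^tX_kX_k^T,\qquad E_k(t)=\int_0^t|X_k|^2.$$
Since $W_{k+1}^T\dot W_{k+1}=(\lambda_kX_k-R_k)X_k^T$,
$$W_{k+1}^TW_{k+1}=(W_{k+1}^TW_{k+1})(0)+A_k-\int_0^t(R_kX_k^T+X_kR_k^T). \tag{6}$$
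Completing the square gives
$$W_{k+1}^TW_{k+1}\succeq (W_{k+1}^TW_{k+1})(0)-\Big(\frac1{2\lambda_k}\int_0^t|R_k|^2\Big)I. \tag{7}$$
We also have $\dot W_kW_k^T+\dot\beta_k\beta_k^T=-\Delta_kZ_k^T$, and therefore
$$\frac d{dt}\big(W_{k+1}^TW_{k+1}-W_kW_k^T-\beta_k\beta_k^T-A_k\big)=\Xi_k+\Xi_k^T,\qquad \Xi_k=\Delta_kZ_k^T-R_kX_k^T. \tag{8}$$
For a linear network $\Xi_k=0$. Equation (8) is then the balance law of [7, 8], broken by the increasing matrix $A_k$.

The analysis rests on the energy of the adjoint states,
$$D(t)=\int_0^t\Big(\sum_{k\le n}|\Delta_k|^2+\sum_{k<n}|R_k|^2\Big),$$
and on the estimate
$$D(t)=O(\log t)\qquad(t\to\infty). \tag{H}$$

## 3 Beyond the Balance Laws: the Square-Root Cascade

### 3.1 Orders of magnitude

Fix $k<n$. Write $W=W_{k+1}$, drop the index $k$ from $X,R,A,E,\lambda$, and let $N=1+|W(0)|^2+D$. By (6) and the Cauchy–Schwarz inequality,
$$|W^TW-A|\lesssim N+\sqrt{NE},\qquad |W|^2\lesssim N+E.$$
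Moreover $\operatorname{tr}A=2\lambda E$ and $\frac d{dt}|A|^2=4\lambda\operatorname{tr}(X^TAX)$. It follows that
$$E^2\lesssim|A|^2\lesssim\int_0^t|WX|^2+(N+\sqrt{NE})E.$$

The centered part of $WX$ is $WXC=Z_{k+1}C$. Its mean is controlled by $\lambda X\mathbf 1=R\mathbf 1+W^T\dot\beta_{k+1}$. Hence
$$\int_0^t|WX|^2\lesssim\int_0^t|Z_{k+1}|^2+(N+E)N+\int_0^t(N+E)^2h.$$
Young's inequality now gives
$$(N+E)^2\lesssim N^2+\int_0^t|Z_{k+1}|^2+\int_0^t(N+E)^2h.$$
Since $h$ is integrable, Gronwall's lemma yields
$$E_k+|W_{k+1}|^2\lesssim1+|W_{k+1}(0)|^2+D+\Big(\int_0^t|Z_{k+1}|^2\Big)^{1/2}. \tag{9}$$
Because $J$ decreases,
$$tJ(t)\le\int_0^tJ\lesssim D+\sum_kE_k. \tag{10}$$
The constants in (9) and (10) depend on the initialization only through an upper bound for $J(0)$.

The output $Z_n$ is bounded, and $|Z_k|\le\kappa|X_k|$ for $k<n$. Under (H), downward induction therefore gives, for $t\ge1$,
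$$E_k+|W_{k+1}|^2\lesssim t^{\theta_k},\qquad J\lesssim t^{-1/2}. \tag{11}$$

### 3.2 One layer in logarithmic time: growth as weight decay

Set $\tau=\log t$ and $\gamma=\theta_{k+1}/4$, and define
$$w=t^{-\gamma}W_{k+1},\qquad x=t^{1/2-\gamma}X_k,\qquad \delta=t^{1/2}\Delta_{k+1},\qquad \rho=t^{1/2-\gamma}R_k. \tag{12}$$
With a prime denoting $d/d\tau$, equations (3) and (4) become
$$w'=-\gamma w-\delta x^T,\qquad w^T\delta+\lambda x=\rho. \tag{13}$$
The rescaling has created a weight decay of strength $\gamma$.

We study (13) on its own. Let $\|f\|_\tau^2=\int_\tau^{\tau+1}|f|^2$. Call $f$ *negligible* if $\|f\|_\tau=O(e^{-a\tau})$ for some $a>0$. We assume that:

- $w$ is bounded, and $\|x\|_\tau+\|\delta\|_\tau=O(\tau)$;
- $\rho$ is negligible;
- $wx-\bar Z$ is negligible for some constant matrix $\bar Z$.

Write $f\doteq g$ when $\int_\tau^{\tau+1}|f-g|$ is exponentially small. Any product of a negligible function with $x$ or $\delta$ is then $\doteq0$.

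We may take $\gamma=\lambda=1$, by replacing $(\tau,w,x,\delta)$ with $(\gamma\tau,\,w/b,\,bx,\,\delta/(\gamma b^2))$, where $b^4=\lambda/\gamma$. Define
$$S=(\bar Z^T\bar Z)^{1/2},\quad U=\bar ZS^+,\quad \bar L=USU^T,\quad L=ww^T,\quad z=wx.$$
The matrices $P=UU^T$ and $\Pi=U^TU$ are orthogonal projections. Also $\bar Z=US$ and $\bar L\bar Z=\bar ZS$.

*Convergence of $L$.* From $L'=-2L-\delta z^T-z\delta^T$ we get
$$\tfrac14\big(|L-\bar L|^2\big)'=-|L-\bar L|^2+|S|^2-\langle L,\bar L\rangle-\langle L\delta,z\rangle+\langle\delta,\bar Lz\rangle.$$
The last three inner products are evaluated as follows:
$$\begin{aligned}
\langle L,\bar L\rangle&=|w^TUS^{1/2}|^2,\\
-\langle L\delta,z\rangle&=\langle x-\rho,w^Tz\rangle\doteq|z|^2\doteq|S|^2,\\
\langle\delta,\bar Lz\rangle&\doteq\langle\delta,zS\rangle=\langle\rho-x,xS\rangle\doteq-|xS^{1/2}|^2.
\end{aligned}$$
Since $\langle xS^{1/2},w^TUS^{1/2}\rangle=\langle z,\bar Z\rangle\doteq|S|^2$, these terms combine into a square:
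$$\tfrac14\big(|L-\bar L|^2\big)'\doteq-|L-\bar L|^2-|(x-w^TU)S^{1/2}|^2. \tag{14}$$
Variation of constants shows that $L-\bar L=O(e^{-a\tau})$. Integrating (14) over $[\tau,\tau+1]$ then shows that $x\Pi-w^TU$ is negligible.

*The remaining part of $x$.* We have $\frac12(\operatorname{tr}L)'\doteq-\operatorname{tr}L+|x|^2$, so
$$\|x\|_\tau^2=\operatorname{tr}S+O(e^{-a\tau}).$$
The previous step gives the same expansion for $\|x\Pi\|_\tau^2$, because $\operatorname{tr}(U^T\bar LU)=\operatorname{tr}S$. By orthogonality $x(I-\Pi)$ is negligible, and hence so is $x-w^TU$.

*Convergence of $w$.* The identity $L\delta=w\rho-z$ shows that $\bar L\delta+\bar Z$ is negligible. Multiplying by $\bar L^+$, we find that $P\delta+U$ is negligible. Thus
$$(Pw)'=-Pw-P\delta x^T\doteq-Pw+UU^Tw=0.$$
Also $|(I-P)w|^2=\operatorname{tr}((I-P)L)$ is exponentially small. So $w$ converges exponentially to a matrix $\bar W$ with $\bar W\bar W^T=\bar L$. Setting $\bar X=\bar W^TU$ and restoring the constants, we have proved the following.

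**Lemma 1.** *Under the three assumptions above, there are matrices $\bar W,\bar X$ such that $w-\bar W=O(e^{-a\tau})$, the difference $x-\bar X$ is negligible, and*
$$\bar W\bar X=\bar Z,\qquad\gamma\,\bar W^T\bar W=\lambda\,\bar X\bar X^T.$$

**Finite intervals.** Section 4.4 needs a uniform version. Suppose that the assumptions hold with fixed constants on $[\tau_0,\tau_1]$, where $\tau_0$ is large and $\tau_1\ge\tau_0+1$. Suppose also that $\bar Z$ lies in a fixed compact set of surjective matrices and that $L(\tau_0)-\bar L=O(e^{-a\tau_0})$. All the estimates above then hold with constants independent of $\tau_0$ and $\tau_1$. The conclusion holds on this interval with $\bar W=\bar L^{1/2}L(\tau_1)^{-1/2}w(\tau_1)$.

### 3.3 From the output to the input

Assume (H). We apply Lemma 1 for $k=n-1,\dots,1$. The induction hypothesis is that $t^{(1-\theta_{k+1})/2}Z_{k+1}-\bar Z_{k+1}$ is negligible for some constant $\bar Z_{k+1}$. At the output it holds with $\bar Z_n=Y$, since $Z_n-Y=\Delta_n$ and $d\tau=dt/t$.

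By (11), $w$ and $\|x\|_\tau$ are bounded. By (H), $\|\delta\|_\tau^2=O(\tau)$ and $\rho$ is negligible. By (5) and (11),
$$\|\delta\mathbf 1\|_\tau^2\le J(e^\tau)\lesssim e^{-\tau/2}.$$
Hence $\lambda x\mathbf 1=\rho\mathbf 1-w^T\delta\mathbf 1$ is negligible. Since $wxC=t^{(1-\theta_{k+1})/2}Z_{k+1}C$, the lemma applies with $\bar Z=\bar Z_{k+1}C$. It produces limits $\bar W_{k+1}$ and $\bar X_k$.

Put $q=t^{(1-\theta_k)/2}$, so that $qZ_k=qF^{-1}(x/q)$. This expression is $\kappa$-Lipschitz in $x$, and at $x=\bar X_k$ it equals $F_0^{-1}(\bar X_k)+O(1/q)$. The induction therefore continues with $\bar Z_k=F_0^{-1}(\bar X_k)$.

The two relations in Lemma 1 imply
$$\bar X_k^T\bar X_k=\Big(\frac{\theta_{k+1}}{4\lambda_k}\,C\bar Z_{k+1}^T\bar Z_{k+1}C\Big)^{1/2}. \tag{15}$$
If $\bar Z_{k+1}C\ne0$, then $\bar X_k$ is centered and nonzero, so its columns are not all equal. As $F_0$ is injective, $\bar Z_kC\ne0$ too. Thus none of the limits vanishes, and we obtain the main result.

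**Theorem 1 (the cascade).** *If (H) holds, there are nonzero matrices $\bar W_2,\dots,\bar W_n$ and $\bar X_1,\dots,\bar X_{n-1}$, and a number $a>0$, such that*
$$W_k(t)=t^{\theta_k/4}\big(\bar W_k+O(t^{-a})\big),\qquad \int_t^{et}\big|u^{(1-\theta_k)/2}X_k(u)-\bar X_k\big|^2\frac{du}u=O(t^{-a}).$$
*With $\bar Z_n=Y$ and $\bar Z_k=F_0^{-1}(\bar X_k)$, they satisfy (15) and*
$$\bar W_{k+1}\bar X_k=\bar Z_{k+1}C,\qquad \theta_{k+1}\bar W_{k+1}^T\bar W_{k+1}=4\lambda_k\bar X_k\bar X_k^T\qquad(1\le k<n). \tag{16}$$

We call a solution of (16) a *profile*.

## 4 The Energy of the Adjoint States

### 4.1 Case of the linear activation function

Let $F(z)=z$, with arbitrary data and widths. Let $\hat X_0$ be $X_0$ with the row $\mathbf 1^T$ appended, and let $M=Y\hat X_0^+\hat X_0$ be the affine least-squares fit. Replacing $Y$ by $M$ changes $J$ by a constant, so we may assume $Y=M$. Then $R_k=\Delta_k$, and the rows of every adjoint state lie in the row space of $\hat X_0$. In particular $|\Delta_1|^2\lesssim h$.

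*Upper bounds for every trajectory.* The states are bounded by (2). The block $[W_1\ \beta_1]$ is bounded, because $Z_1$ is bounded and the block is constant on the orthogonal complement of the columns of $\hat X_0$. Equation (1) gives $|\beta_k|\lesssim1+|W_k|$. Taking traces in (8), we obtain inductively
$$|W_{k+1}|^2\lesssim V_k:=1+E_1+\dots+E_k.$$
Equation (8) also gives
$$A_k+W_kW_k^T\preceq W_{k+1}^TW_{k+1}+cI. \tag{17}$$
As in Section 3.1, and using $R_k\mathbf 1=-\dot\beta_k$,
$$E_k^2\lesssim E_k+\int_0^t|W_{k+1}X_k|^2\lesssim E_k+\int_0^t|Z_{k+1}|^2+\int_0^tV_k^2h.$$
Summing these inequalities over the layers up to $k$ and applying Gronwall's lemma gives $V_k^2\lesssim1+\int_0^t|Z_{k+1}|^2$. Therefore
$$|W_{k+1}|^2\lesssim V_k\lesssim t^{\theta_k}\qquad(t\ge1). \tag{18}$$

*Exactly $r$ singular values diverge.* Let $r=\operatorname{rank}(YC)\ge1$, and assume that $J<\frac12\sigma_r(YC)^2$ at some time. From then on $\sigma_r(Z_nC)\ge c$. Since $Z_nC=W_n\cdots W_{k+1}X_kC$ and $\theta_k+\dots+\theta_{n-1}=1-\theta_k$, the bound (18) gives
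$$\sigma_r(X_k)^2\gtrsim t^{\theta_k-1}.$$
Take the trace of $A_k(t)$ on the orthogonal complement of its first $r-1$ eigenvectors. The result is at least $2\lambda_k\int_0^t\sigma_r(X_k)^2$, which diverges. By (17), $\sigma_r(W_{k+1})\to\infty$.

Let $Q_n$ project onto the orthogonal complement of the columns of $YC$, and let $\mu=Y\mathbf 1/m$. Then
$$\frac d{dt}\big(|Q_nW_n|^2+|Q_n(\beta_n-\mu)|^2\big)=-2|Q_n\Delta_n|^2.$$
So $Q_nW_n$ is bounded and $Q_n\Delta_n$ is square integrable. It follows that $\sigma_{r+1}(W_n)$ is bounded. By (17), so is every $\sigma_{r+1}(W_k)$.

*The adjoint states.* Define
$$\xi=|Q_n\Delta_n|+\sum_{k<n}|(I+A_k)^{-1/2}X_k|.$$
The identity $\frac d{dt}\log\det(I+A_k)=2\lambda_k|(I+A_k)^{-1/2}X_k|^2$ and (18) give $\int_0^t\xi^2=O(\log t)$. By (17),
$$|(I+W_{k+1}^TW_{k+1})^{-1/2}X_k|\lesssim\xi.$$

For $k<n$, let $Q_k$ project onto the orthogonal complement of the first $r$ right singular vectors of $W_{k+1}$. For $2\le k\le n$, let $P_k$ project onto the span of the first $r$ left singular vectors of $W_k$. Each $Q_kW_k$ is bounded, by (17) when $k<n$. Hence $|Q_kP_k|\lesssim1/\sigma_r(W_k)\to0$. Since $P_k$ and $I-Q_k$ have equal rank, $P_k+Q_k\to I$.

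Read the relation $W_k^T\Delta_k=\Delta_{k-1}-\lambda_{k-1}X_{k-1}$ on the first $r$ singular directions, and apply $Q_k$ to (3). With the convention $\Delta_{n+1}=0$, this gives for large $t$
$$|P_k\Delta_k|\le\frac{|\Delta_{k-1}|}{\sigma_r(W_k)}+c\xi,\qquad |Q_k\Delta_k|\le c|\Delta_{k+1}|+c\xi.$$
Thus $|\Delta_k|\le o(1)|\Delta_{k-1}|+c|\Delta_{k+1}|+c\xi$. Downward induction from $k=n$ removes the term in $\Delta_{k+1}$. Consequently $|\Delta_k|\lesssim|\Delta_1|+\xi$ for all $k$, which proves (H).

**Theorem 2.** *Let $F(z)=z$ and $r=\operatorname{rank}(MC)\ge1$. If*
$$J<\tfrac12|Y-M|^2+\tfrac12\sigma_r(MC)^2$$
*at some time, then the conclusions of Theorem 1 hold with $M$ in place of $Y$.*

This covers every trajectory with $Z_n\to M$, because by (18) the penalty always has time average zero.

### 4.2 Case of the nonlinear activation function

For the rest of Section 4, assume that the input patterns are affinely independent. This is generic when $d_0\ge m-1$. Then $|\Delta_1|^2\lesssim h$, so
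$$\int_0^\infty|R_1|^2\lesssim1. \tag{19}$$

Suppose that $W_kW_k^T\succeq\sigma^2I$ on $[t_0,t]$ for all $k\ge2$, where $\sigma>0$. For $W=W_{k+1}$, put $G=(WW^T)^{-1}W$. Its operator norm is at most $1/\sigma$, and $GR_k=\Delta_{k+1}+\lambda_kGX_k$. Therefore
$$\begin{aligned}
\frac{\lambda_k}2\frac d{dt}\log\det(WW^T)&=-\lambda_k\langle\Delta_{k+1},GX_k\rangle\\
&=|\Delta_{k+1}|^2-\langle\Delta_{k+1},GR_k\rangle\\
&\ge\frac12|\Delta_{k+1}|^2-\frac1{2\sigma^2}|R_k|^2.
\end{aligned}$$
Integrate, use $|R_k|\le\kappa|\Delta_k|$, and proceed upward from (19). Bounding the determinants by means of (5), we obtain
$$D(t)-D(t_0)\lesssim\log\Big(2+t+\sum_{k\ge2}|W_k(0)|\Big). \tag{20}$$
The constant depends on the trajectory only through $\sigma$ and an upper bound for $J(0)$. For a leaky ReLU, the approximating flows eventually satisfy the assumption on $[t_0,t]$ with $\sigma/2$, so (20) passes to the limit.

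**Theorem 3.** *The conclusions of Theorem 1 hold whenever:*

- *the input patterns are affinely independent;*
- *$\liminf_{t\to\infty}\sigma_{d_k}(W_k)>0$ for $k=2,\dots,n$.*

The next two subsections verify the second condition on open sets of initializations.

### 4.3 Keeping the layers surjective: orthogonal initialization

Let $d_1\ge\dots\ge d_n$. For a large number $s$, consider the open set
$$|W_kW_k^T-s^2I|<1\quad(k\ge2),\qquad |W_1|<s^{1-n},\qquad|\beta_k|<s^{1-n}\quad(k\ge1). \tag{21}$$
Constants in this subsection do not depend on $s$. Initially $|Z_k|\lesssim s^{k-n}$, so $J(0)\lesssim1$.

Let $T$ be the first time at which $\sigma_{d_k}(W_k)=1$ for some $k\ge2$. Up to time $T$, equations (20), (9) and (10) give
$$D\lesssim\log(s+t),\qquad J\lesssim\min(1,\ s^2/t+t^{-1/2}).$$
By (7) and (19),
$$\sigma_{d_2}(W_2)^2\ge s^2-c,\qquad \sigma_{d_k}(W_k)^2\ge s^2-c\log(s+t).$$
Hence $T\ge e^{cs^2}$, and $T=\infty$ if $n=2$.

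Suppose that $n=3$ and that $YC$ is surjective. If $T$ were finite, $J(T)$ would be small, and
$$\sigma_{d_3}(W_3(T))\ge\sigma_{d_3}(Z_3C)/|X_2|\gtrsim J(T)^{-1/2}$$
would exceed one. So again $T=\infty$.

Now let $n$ be arbitrary, and let $F$ be $C^3$ with $F''(0)=0$. Taylor's formula gives
$$|\Xi_k|\lesssim|R_k||Z_k|^3\lesssim|R_k|J^{3/2}.$$
Apply the Cauchy–Schwarz inequality on $[0,s^2]$ and on the intervals $[u,2u]$ with $u=2^js^2$, $j\ge0$:
$$\int_0^T|\Xi_k|\lesssim s\sqrt{\log s}+\sum_u\sqrt{\log u}\,\big(s^3/u+u^{-1/4}\big)\lesssim s\sqrt{\log s}.$$
For $k\ge2$, equations (8) and (21) then imply
$$\sigma_{d_{k+1}}(W_{k+1})^2\ge\sigma_{d_k}(W_k)^2-cs\sqrt{\log s}.$$
All these singular values stay above $s/2$, and therefore $T=\infty$.

To include tanh, we modify it outside $[-1,1]$ so that its slope is bounded below, and we check that the flow never meets the modification. Let $T_0$ be the first time at which either the penalty is at least $\frac12|\Delta_n|^2$ or the parameters have moved by distance one. Before $T_0$ we have $|X_k|\lesssim|\Delta_n|$, so (3) gives
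$$\sqrt h\gtrsim|\Delta_1|\gtrsim s^{n-1}|\Delta_n|\gtrsim s^{n-1}\sqrt J.$$
Thus $-\frac d{dt}\sqrt J\gtrsim s^{n-1}\sqrt h$, and the path up to $T_0$ has length $O(s^{1-n})$. Along it, every hidden pre-activation is $O(1/s)$. If $T_0$ is finite, it is therefore the penalty condition that occurs, and $J(T_0)=O(s^{-2})$. Since $J$ decreases, the hidden pre-activations remain $O(1/s)$ forever.

**Theorem 4.** *Let the inputs be affinely independent, let $d_1\ge\dots\ge d_n$, and let $s$ be large enough. The conclusions of Theorem 1 hold for every initialization (21) in each of these cases:*

- *$F$ is tanh, or $F$ is as in Section 2.1 and $C^3$ with $F''(0)=0$; the depth and the nonconstant labels are arbitrary;*
- *$F$ is any activation of Section 2.1, $n\le3$, and $YC$ is surjective.*

### 4.4 The leaky ReLU at any depth: stability of the profiles

For a leaky ReLU, the term $\Xi_k$ is no longer of higher order. We use the cascade itself to maintain surjectivity. Fix a profile $(W_k^0,X_k^0)$ in which every $W_k^0$ is surjective.

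Such profiles exist, for example, when $d_1=\dots=d_n=\operatorname{rank}(YC)$. To see this, solve (16) downward by singular value decomposition. If $Z_{k+1}^0C$ is surjective, then so are $W_{k+1}^0$ and the centered matrix $X_k^0$. We may change the signs of any rows of $X_k^0$, together with the matching columns of $W_{k+1}^0$. Now $F_0^{-1}(v)-F_0^{-1}(-v)$ is a fixed positive multiple of $v$. By multilinearity of a nonzero maximal minor of $X_k^0$, some choice of signs makes $F_0^{-1}(X_k^0)C$ surjective. The construction can therefore continue.

Start the clock at a large time $T$, from the open set
$$|W_k-T^{\theta_k/4}W_k^0|<1\quad(k\ge2),\qquad J<KT^{-1/2}. \tag{22}$$
This set is nonempty for a suitable fixed $K$. Indeed, take $W_k=T^{\theta_k/4}W_k^0$ and $\beta_k=0$ for $k\ge2$. Starting from $Z_n=Y$, set $X_k=W_{k+1}^+Z_{k+1}$ and $Z_k=F^{-1}(X_k)$. All hidden states are $O(T^{-1/4})$, and affine independence lets us realize $Z_1$.

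Suppose that $\sigma_{d_k}(W_k)=1$ for some $k\ge2$, and let $T_1$ be the first such time. We apply (20), (7), (9) and (10) with integrals starting at $T$. They show that $T_1\ge eT$, and that $D\lesssim\log t$ and (11) hold on $[T,T_1]$, uniformly in $T$ and $T_1$. For $t\le2T$, the bound on $J$ comes directly from (22).

Repeat the induction of Section 3.3, using the finite-interval form of Lemma 1. Assume that $\bar Z_{k+1}=Z_{k+1}^0+O(T^{-a})$, which is true at the output. The matrix $\bar L$ is a Lipschitz function of $\bar Z$ near a surjective matrix, so (22) supplies the required bound on $L(\tau_0)-\bar L$. Evaluating the conclusion of the lemma at time $T$ gives
$$\bar W_{k+1}=W_{k+1}^0+O(T^{-a}).$$
Then $\bar X_k=\bar W_{k+1}^+\bar Z_{k+1}C$ and $\bar Z_k$ are also within $O(T^{-a})$ of their reference values, and the induction continues.

We conclude that $t^{-\theta_k/4}W_k=W_k^0+O(T^{-a})$ throughout $[T,T_1]$. For large $T$ this contradicts the definition of $T_1$. The same estimate therefore holds for all $t\ge T$, and Theorem 3 applies.

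**Theorem 5.** *Let the inputs be affinely independent and let $F$ be any activation of Section 2.1, including a leaky ReLU. Fix any depth, any profile with surjective weight matrices, and any neighborhood of that profile. On a nonempty open set of initializations, the conclusions of Theorem 1 hold with a limit in that neighborhood.*

## 5 Applications

We now consider any trajectory covered by Theorems 2–5. In the linear case, $Y$ stands for $M$, and $J$ is the cost with labels $M$.

### 5.1 The hidden representations

Let $\|\cdot\|_*$ be the nuclear norm. By (15) and (16), the pair $(\bar W_{k+1},\bar X_k)$ attains equality in
$$\gamma|W|^2+\lambda_k|X|^2\ge2\sqrt{\gamma\lambda_k}\,\|WX\|_*,\qquad \gamma=\theta_{k+1}/4.$$
It therefore minimizes the left side subject to $WX=\bar Z_{k+1}C$. Although all layers are trained together, each one solves its own problem without regard to the layers below it.

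If two patterns have the same label, (15) shows by induction that they have the same column in every $\bar X_k$. Within-class variability thus collapses in all hidden layers.

For linear and smooth activations, $\bar Z_k$ is a multiple of the centered matrix $\bar X_k$. Iterating (15) gives
$$\bar X_k^T\bar X_k\ \propto\ \big(CY^TYC\big)^{2^{k-n}}.$$
Up to scale, this Gram matrix does not depend on the initialization, the widths or the $\lambda_k$. Each step toward the input takes the square root of its condition number on its range.

### 5.2 The decay of the cost

By (6), (15) and (16),
$$2\lambda_{n-1}E_{n-1}\sim|W_n|^2\sim2\sqrt{\lambda_{n-1}t}\,\|YC\|_*.$$
All other contributions to $\int_0^tJ$ are $o(\sqrt t)$. Since $J$ is monotone, the asymptotic formula for its integral can be differentiated:
$$J(t)\sim\frac{\|YC\|_*}{4}\sqrt{\frac{\lambda_{n-1}}t}.$$
To leading order, the cost depends neither on the depth nor on the activation.

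### 5.3 The loss of flatness

Subtracting $Z_1\hat X_0^+$ from $[W_1\ \beta_1]$ sets $Z_1$ to zero. The network then gives the same output for every pattern, and its cost is at least $\frac12|YC|^2$. By Theorem 1, the root mean square size of this perturbation over $[t,et]$ is
$$O\big(t^{-1/2+2^{-n}}\big).$$

For linear networks we also obtain a bound at every large time. The Hessian block of $\beta_1$ dominates $m(W_n\cdots W_2)^T(W_n\cdots W_2)$, and $\bar W_n\cdots\bar W_2\bar X_1=YC\ne0$. Hence
$$\lambda_{\max}(\nabla^2J)\gtrsim t^{\,1-2^{1-n}}.$$

With fixed coefficients, state regularization thus drives gradient flow toward ever sharper networks. This statement concerns the cost (2). It does not cover the algorithm of [1], which changes the coefficients during training.

## 6 Conclusion and Future Work

A state penalty without weight decay selects a definite representation, even though the cost has no minimizer. The weights separate into the scales $t^{1/4},t^{1/8},\dots$, and the hidden Gram matrices follow from the labels by successive square roots.

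The result has three limits. Convergence of the hidden states is proved in quadratic mean over time, whereas convergence of the weights is pointwise. The nonlinear theorems require affinely independent inputs and an invertible activation, so they exclude the ordinary ReLU and data that no affine map can fit. Finally, the theorems concern continuous time. Since the curvature can diverge, a fixed step size may eventually become unstable, and it remains open whether the square-root law survives at that edge of stability.
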